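# The Asymptotic Number of Pivot-Steps for Solving Random Linear Programs – A Law of Large Numbers for the Classical Variants in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Simplex-Method on random linear programs

$$\text{maximize } v^Tx \quad\text{subject to}\quad a_1^Tx\le 1,\ \dots,\ a_m^Tx\le 1,$$

where the number $n\ge 3$ of variables is fixed and $m\to\infty$. The data are independent. They have a density proportional to $(1-\|a\|^2)^z$ on the unit ball ($z>-1$), or are uniform on the unit sphere ($z=-1$).

We treat five classical variants: Greatest Improvement, Steepest Ascent, Dantzig's Rule, Random Choice and Bland's Rule. For each there is a constant $c^{var}\in(0,\infty)$, depending on $n$ and $z$, such that the number of steps from the vertex $x_0$ is

$$s^{var}=\big(c^{var}\,\angle(x_0,v)+o(1)\big)\,m^{\frac1{n+1+2z}}$$

in probability, uniformly in $x_0$. If Phase I does not use $v$, then

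$$E_{m,n}[s^{var}]\sim\tfrac{\pi}{2}\,c^{var}\,m^{\frac1{n+1+2z}}.$$

For the four variants other than Steepest Ascent, the same constants govern problems in which the ball is replaced by a smooth, positively curved convex body. The constants are defined by a limit, and we do not bound their growth with $n$.

**Keywords:** Linear Programming, Average-Case Complexity, Stochastic Geometry

**AMS-Classification:** 90C05, 68Q25, 60D05

## 1 The Problem and its Background

### 1.1 Notation

Throughout, $n\ge3$ and $z\ge-1$ are fixed, and we consider

$$\text{maximize } v^Tx \quad\text{on}\quad X=\{x\in\mathbb R^n\mid a_1^Tx\le1,\dots,a_m^Tx\le1\}. \tag{1}$$

We normalize $\|v\|=1$ and put

$$D=n+1+2z,\qquad \lambda=m^{1/D}.$$

Two stochastic models will be used.

**Model A** (the family of Borgwardt and Huhn [8]). The vectors $a_i$ and the direction $v$ are independent, and $v$ is uniform. For $z>-1$, the $a_i$ have a density proportional to $(1-\|a\|^2)^z$ on the unit ball. For $z=-1$ they are uniform on the unit sphere.

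**Model B.** Let $K$ be a convex body with the origin in its interior, whose boundary is $C^2$ and has positive curvature. The $a_i=r_ib_i$ are independent and identically distributed. Here $b_i$ has a continuous positive density on $\partial K$, and $r_i$ is independent of $b_i$ and distributed like $\|a_i\|$ in Model A. The direction $v$ is fixed.

Given $v$, Model A is a special case of Model B. So is the uniform distribution on $K$, with $z=0$. The *position* $\omega(x)$ of $x\neq0$ is the direction of the point $b\in K$ that maximizes $b^Tx$. In Model A this is $x/\|x\|$.

Almost surely, (1) is nondegenerate. Phase I supplies a vertex $x_0$, and Phase II follows improving edges through $x_1,\dots,x_s$. Each improving edge releases one active constraint, and we attach four numbers to it:

- the *index* of that constraint;
- the *reduced cost*, the increase of the objective per unit of slack in that constraint;
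- the *slope*, the increase per unit of length;
- the *gain*, the increase along the whole edge.

A variant is *local* if its choice depends only on how these four criteria order the improving edges, and on an independent random number. It is *metric-free* if it does not use slopes. A metric-free local variant is unaffected by a linear change of variables.

Bland's Rule takes the least index. Dantzig's Rule, Steepest Ascent and Greatest Improvement maximize the reduced cost, the slope and the gain, respectively. Random Choice takes a uniformly distributed improving edge. All five are local, and all but Steepest Ascent are metric-free.

No vertex is visited twice, so we may attach the random numbers in advance to the $n$-element sets of constraints. This defines the paths from all starting vertices at once.

A quantity is *negligible in $t$* if it is $O(t^{-k})$ for every $k$. The letter $C$ denotes constants that depend only on the model and the variant. A ball is written $B(u,t)$.

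### 1.2 Average Complexity of the Variants

The average-case theory of the Simplex-Method has mainly been a theory of parametric variants. Borgwardt [5, 6] bounded the expected number of steps of the Shadow-Vertex-Algorithm by $O(n^2m^{1/(n-1)})$ under rotation symmetry, and Küfer [14] studied the variance. The analysis of Adler and Megiddo [1] and the smoothed bounds [2, 15] also concern parametric variants.

For arbitrary variants, Borgwardt and Huhn [8] proved lower bounds in Model A whose exponent of $m$ comes arbitrarily close to $1/D$. Bonnet, Dadush, Grupel, Huiberts and Livshyts [3] treated the sphere for large $m$. They placed the diameter between $\Omega(nm^{1/(n-1)})$ and $O(n^2m^{1/(n-1)}+n^54^n)$, and they proved concentration of the shadow size. In the worst case, classical rules need a number of steps linear in $m$ already for $n=3$ [13].

Classical variants were compared numerically in [7]. Both [8] and [15, Section 6.2] identify the obstacle to their analysis: whether a vertex is visited depends on the entire preceding path. We know of no earlier limit theorem for any of the five variants above in these models with $n\ge3$.

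We show that in Model A every local variant satisfies

$$s^{var}=c^{var}\lambda\,\angle(x_0,v)+o(\lambda). \tag{2}$$

In Model B, every metric-free local variant satisfies

$$s^{var}=c^{var}\lambda\int_\Gamma\psi+o(\lambda), \tag{3}$$

provided that $\omega(x_0)$ stays away from $-v$. Here $\Gamma$ is the great-circle arc from $\omega(x_0)$ to $v$. The function $\psi$ depends on the distribution and on $v$, but not on the variant, and $c^{var}$ is the constant of (2). Thus the effect of the variant separates from the effect of the geometry. The exact statements are Theorems 1 and 2 in Section 3.2.

The main tool is a finite configuration of constraints, which we call a funnel. It forces every improving path that enters it onto one particular edge, whatever the variant. A Simplex-Path meets funnels frequently, and after them it can forget its past.

Several ingredients are borrowed. The limit model of Section 2.1 is a known scaling limit of random polytopes [9, 12]. Lemma 1 is a lattice-animal estimate in the manner of [10]. Devillers and Hemsley [11] used a percolation argument, related to Lemma 3, to bound all visibility walks in a planar Delaunay triangulation. Regeneration is an established method for walks in random environments [16] and for navigation on Poisson processes [4].

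## 2 Geometrical Background

### 2.1 The Polyhedron under Magnification

We first describe how the boundary of $X$ looks after magnification by $\lambda$. The passage to this limit is justified in Section 3.2.

Put $d=n-1$. We write points of $\mathbb R^d$ as $x=(\bar x,h)$ and call $h$ the *height*. A *site* is a point $q=(p,y)\in\mathbb R^d\times[0,\infty)$. Its height is that of $p$, and we identify $\mathbb R^d$ with $\{y=0\}$. Let $\eta$ be a Poisson process of sites with intensity

$$\kappa\,dp\;y^{2z+1}dy\quad(z>-1),\qquad\quad \kappa\,dp\;\delta_0(dy)\quad(z=-1). \tag{4}$$

The value of $\kappa>0$ is fixed in Section 3.2. Each site carries an independent uniform label, which replaces the index. Each set of $d+1$ sites carries an independent random number. Consider the program

$$\text{maximize } h\quad\text{subject to}\quad \zeta+p^Tx\le\tfrac12\|q\|^2\quad(q\in\eta) \tag{5}$$

in the variables $(x,\zeta)$. Since $\frac12\|q\|^2-p^Tx=\frac12(\|q-x\|^2-\|x\|^2)$, the constraints active above $x$ belong to the sites nearest to $x$.

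Let $\rho(x)$ be the distance to these sites. The *ball of $x$* is the closed ball of radius $\rho(x)$ about $x$. The graph of the polyhedron (5) projects onto the *skeleton*, the set of points with at least $d$ nearest sites. Slopes are measured in this projection.

An *ascending curve* is a continuous curve in the skeleton with nondecreasing height. A *walk* is a path produced by the variant. The *window* of a vertex is the union of the balls of all points on its improving edges.

**Remark 1.** *The following hold almost surely.*

1. *The polyhedron is simple and locally finite, and every vertex has an improving edge.*
2. *The points equidistant from any $d$ sites form a line that is not horizontal.*
3. *No criterion produces a tie between improving edges.*
4. *Changing sites outside the window of a vertex does not change the step taken there.*

Part 1 follows from general position and from the unboundedness of $h$. For part 2, the horizontal projections of $d$ sites are affinely independent, so the equations of equidistance determine $\bar x$ from $h$.

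For part 3, the gain is the last coordinate of the edge vector, and the slope is that of the unit edge vector. The reduced cost is the last coordinate of the negative gradient of a barycentric coordinate in the simplex of the active points $p$. In each case, different edges give different vectors, and these vectors rotate with $\eta$. Rotation invariance therefore excludes ties.

For part 4, the active sites determine the improving directions, and the window determines where the improving edges end.

### 2.2 Counting along a Simplex-Path

We divide $\mathbb R^d$ into the *cells* $u+[0,1)^d$, $u\in\mathbb Z^d$. Cells are adjacent if their closures meet. The next lemma uses only that cells have bounded diameter and that a ball of radius $t\ge1$ meets at most $Ct^d$ of them.

**Lemma 1.** *Let the events $E_u$ have probability at most $\beta$. Suppose that events at mutual distances greater than $\varrho\ge1$ are independent. Then, except with probability $2^{-\sqrt N}$, every connected set of at most $N$ cells that contains a given cell has at most*

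$$C\varrho^d\big(\beta^{1/(d+1)}N+\sqrt N\big)$$

*cells at which $E_u$ occurs.*

*Proof.* Put $j=\lceil C'\beta^{1/(d+1)}N+\sqrt N\rceil$. We may assume $j\le N$. A set violating the bound contains $j$ cells at mutual distances greater than $\varrho$ at which the events occur.

Order these cells along a tour of the set with at most $2N$ moves. There are at most $\binom{2N+j}{j}$ choices for the numbers $t_1,\dots,t_j$ of moves between them. Given these numbers, there are at most $\prod_iC(1+t_i)^d\le(CN/j)^{dj}$ choices for the cells. The probability is therefore at most $((CN/j)^{d+1}\beta)^j$, which is at most $2^{-j}$ if $C'$ is large. ∎

Fix a large $t_0$. The *scale* $S_u$ is the least power of two $t\ge t_0$ such that

$$\rho\le t\text{ on }B(u,t^2),\quad\text{and at most }t^{4D}\text{ sites lie within distance }t^3\text{ of }u. \tag{6}$$

Condition (6) depends only on sites within distance $Ct^3$. Its probability of failure is negligible in $t$, because a ball of radius $t$ contains a Poisson number of sites with mean of order $t^D$.

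Along an edge, a fixed site remains nearest. Hence (6) has three consequences:

- an edge that meets the cell $u$ has diameter at most $CS_u$;
- at most $S_u^C$ edges meet this cell;
- the window of a vertex in this cell lies within distance $CS_u$.

**Lemma 2.** *Given $k$ and $\varepsilon>0$, let $t_1$ be sufficiently large. Except with probability negligible in $N$, every set of cells as in Lemma 1 satisfies*

$$\sum_{u:\,S_u>t_1}S_u^k\le\varepsilon N.$$

*Proof.* Let $\beta(t)$ bound the probability that (6) fails. If $S_u=2t>t_1$, then (6) fails at $t$. Apply Lemma 1 to each power of two $t$ with $t_1/2\le t\le N^{1/(4k+12d)}$. These scales contribute at most

$$\sum_tCt^{k+3d}\big(\beta(t)^{1/(d+1)}N+\sqrt N\big),$$

which is at most $\varepsilon N$ for large $t_1$ and $N$. The probability that a larger scale occurs within distance $CN$ is negligible. ∎

We also need a modified environment. Divide the hyperplane $\{h=1\}$ of $\mathbb R^d$ into cubes of side $1/d$, and put one independent uniform site in each. We call these sites the *plate*. Every point of the hyperplane is within distance $1/2$ of the plate. Let $\eta^*$ arise from $\eta$ by deleting the sites with $0\le h<2$ and adding the plate. Part 2 of Remark 1 remains true for $\eta^*$.

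**Lemma 3.** *There is a constant $C_1$ such that the following holds, except with probability negligible in $t$. Every ascending curve of $\eta$ or $\eta^*$ that meets $B(0,t^{10})$ and rises by at most $t$ meets at most $C_1t$ cells. For $\eta$, such a curve has at most $C_1t$ vertices, and at least $t/C_1$ vertices if it rises by exactly $t$.*

*Proof.* Call a cell $u$ bad if $\rho>t_2$ somewhere on $B(u,2d)$, or if some $d$ sites within distance $t_2+2d$ define a line of slope less than $\sigma$.

The probability of the first event is negligible in $t_2$. For fixed $t_2$, that of the second tends to zero with $\sigma$. This is uniform in $u$, since only finitely many local distributions occur up to translation. Choose $t_2$ large and then $\sigma$ small. By Lemma 1, except with probability $2^{-\sqrt N}$, at most half of a connected set of $N$ cells containing a given cell is bad, provided $N$ is large.

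An ascending curve has exactly one point at each height it attains. If it meets a good cell $u$ and is not contained in $B(u,2d)$, it rises by at least $\sigma$ within that ball. These balls have bounded overlap. So a curve that meets all cells of such a connected set rises by at least $\sigma N/C$. Take $N$ to be a large multiple of $t$, and sum the exceptional probabilities over the cells meeting $B(0,t^{10})$. This proves the first assertion.

The number of vertices is at most $\sum_uS_u^C$, which is $O(t)$ by Lemma 2. Finally, a curve that rises by $t$ meets at least $t$ cells. By Lemma 2, at least $t/2$ of them have scale at most $t_1$. An edge meets boundedly many such cells, which gives the lower bound. ∎

### 2.3 A Funnel for All Variants

Let $r$ be a large integer and $R=r^2$. Let $g_1,\dots,g_d$ be the unit vertices of a centered regular simplex in $\mathbb R^{d-1}$. They satisfy

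$$\max_i g_i^T\bar x\ge\frac{\|\bar x\|}{d-1}. \tag{7}$$

The *roof* consists of the $d$ sites with $\bar p=Rg_i$, $h=R+1$ and $y=0$. Define a box $U$ of sites and a cylinder $Z\subset\mathbb R^d$ by

$$U=\{\|\bar p\|_\infty\le10R,\ \ 0\le h<\tfrac72R,\ \ y\le10R\},$$

$$Z=\{\|\bar x\|\le R/d,\ \ -R\le h-1\le2R\}.$$

The *mantle* and the *lid* are the lateral and upper boundaries of $Z$. The sites of $\eta$ with $h<0$ are the *lower sites*.

Suppose that the sites in $U$ are exactly the roof and the part of the plate lying in $U$. A point of $Z$ with $h-1\le R$ is within distance $R+\frac12$ of the plate. By (7), every other point of $Z$ is within distance $\sqrt2R$ of the roof. Since $2+\sqrt2<\frac72$, sites with $h\ge0$ outside $U$ have no influence on $Z$. This remains true when plate and roof are slightly displaced.

Given the lower sites, call the plate *$\delta$-capturing* if the following holds whenever each site of plate and roof is displaced by at most $\delta$:

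> An ascending path of distinct edges that starts at a point of $B(0,2r)\cap\{h\le0\}$ can leave $Z$ only at a point of the lid whose nearest sites are exactly those of the roof.

**Lemma 4.** *One can choose $\delta=\delta(R)>0$ so that the probability that the plate is not $\delta$-capturing is negligible in $R$.*

*Proof.* Assume that $\eta^*$ satisfies Lemma 3 with $t=3r$. We first consider any ascending curve in $Z$ with the prescribed start, without displacements.

A point at height $h$ is closer than $|h-1|+1$ to the plate. So below the plate, the skeleton in $Z$ is that of $\eta^*$. Above the plate, the lower sites play no role. In particular, the curve satisfies $\|\bar x\|\le Cr$ until it reaches height $1$.

Let $\varphi(\bar x)\le\frac12$ be the horizontal distance to the nearest site of the plate. Plate and roof are equally far from $x$ exactly when $h-1=\tau(\bar x)$, where

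$$\tau(\bar x)=R-\max_ig_i^T\bar x+\frac{\|\bar x\|^2-\varphi(\bar x)^2}{2R}.$$

Between the plate and this surface, only sites of the plate are nearest, and the skeleton consists of vertical segments. Above the surface, only the $d$ sites of the roof can be nearest, and the skeleton is contained in the axis $\bar x=0$.

The curve therefore rises vertically from the plate until $h-1\ge R-Cr-1$. On the mantle, however, (7) gives

$$\tau\le R-\frac R{d(d-1)}+\frac R{2d^2}\le R-\frac R{2d^2}.$$

For large $R$, the mantle thus contains no point of the skeleton at the heights that remain available. The curve cannot reach the mantle, and it can reach the lid only on the axis.

Now suppose that the same realization is not $\delta$-capturing for any $\delta>0$. Take violating paths as $\delta\to0$, stopped where they leave $Z$. Only finitely many sites are relevant, so these paths have boundedly many segments. A subsequence converges to an ascending curve of the undisplaced configuration that ends on the mantle or the lid. Its endpoint must be the center of the lid. Near that point only sites of the roof can be nearest, also after a small displacement. This is a contradiction.

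The realization is therefore $\delta$-capturing for all small $\delta$. By monotone convergence, we can choose $\delta$ so that the probability of failure exceeds that in Lemma 3 by at most $e^{-R}$. ∎

Call the origin *tame* if, given the lower sites, the plate is $\delta$-capturing with probability at least $\frac12$. Tameness of other lattice points is defined by translation. It depends only on sites that are below the point and within distance $CR$. By Lemma 4 and Markov's inequality, it fails with probability negligible in $R$.

Two events now express that $\eta$ itself contains a funnel.

**The event $\mathcal A$.** The sites in $U\cap\{h<2\}$ consist of exactly one site for each cube of the plate in $U$, located over that cube with $1\le h\le1+\delta/2$ and $y\le\delta/2$. Moreover, their projections form a $\delta$-capturing plate.

The first requirement has a fixed positive probability. Given that it holds, the projections are independent and uniform. Hence

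$$P(\mathcal A\mid\text{lower sites})\ge q_1>0\quad\text{if the origin is tame.} \tag{8}$$

**The event $\mathcal G_\ell$** (for $\ell\ge4R$). The sites in $U\cap\{h\ge2\}$ are exactly a displacement of the roof by at most $\delta$. Let $w$ be the point of the lid equidistant from them. Moreover, in the environment consisting only of the sites with $h\ge2$, no ascending curve from $w$ has a point of height at most $\ell$ whose ball meets $\{h\le2\}$.

Up to a first violation, all these balls lie below height $2\ell$. So $\mathcal G_\ell$ depends only on the sites with $2\le h<2\ell$.

**Lemma 5.** *If $R$ is large, then $P(\mathcal G_\ell)\ge q_2>0$, with $q_2$ independent of $\ell$.*

*Proof.* The requirement on the roof has positive probability. Let $\tilde\eta$ arise from $\eta$ by resampling in $U\cup\{h<2\}$. It is independent of that requirement. With probability at least $\frac12$, for every integer $t\ge R$, it satisfies Lemma 3 and has $\rho\le t/20$ on $B(0,t^3)$. Assume that this holds.

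Let $x$ have height $t\ge2R$ and $\|\bar x\|\le t^2$. Some site of $\tilde\eta$ is within $t/20$ of $(\bar x,1.85t)$. Its height is at least $3.6R$, so it also belongs to $\eta$. The ball of $x$ therefore has radius at most $0.9t$ and misses $\{h\le2\}$.

It remains to show that an ascending curve from $w$ stays in $\{\|\bar x\|<h^2\}$. Suppose that it first leaves this set at height $t$. On its final piece, where $\|\bar x\|\ge t^2/2$, all balls miss $U\cup\{h\le2\}$. This piece is then an ascending curve of $\tilde\eta$. It has diameter at least $t^2/2$ and rises by at most $t$, contrary to Lemma 3. ∎

## 3 The Asymptotic Number of Steps

### 3.1 Calculation of the Speed in the Limit Model

Fix a local variant. For a walk, let $\gamma(t)=(\bar\gamma(t),t)$ be its point at height $t$, and let $V(t)$ be the number of its vertices up to that height.

**Proposition 1.** *There is a constant $c=c^{var}\in(0,\infty)$ with the following property. For every $\varepsilon>0$, except with probability negligible in $L$, all walks that start in $B(0,1)$ satisfy*

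$$|V(L)-cL|+\|\bar\gamma(L)\|\le\varepsilon L.$$

*Proof.* We choose $R$ large and keep it fixed. Let $\ell$ be a much larger power of two, and let $\ell^4\le L\le\ell^5$.

Let $\Omega$ be the event that the following hold for all cells in $B(0,\ell^6)$:

- $S_u\le\sqrt\ell$;
- Lemma 3 holds for all integers $t\in[\ell,2\ell^5]$;
- for $N=\lceil3C_1\ell\rceil$, Lemma 2 holds with $k=1$ and a small constant in place of $\varepsilon$;
- for the same $N$, Lemma 1 holds for the events "$u+(0,r)$ is not tame".

The complement of $\Omega$ has probability negligible in $\ell$.

Let $\mathcal F_H$ be generated by the sites below height $H$, together with their labels and random numbers. The vertices in $B(0,1)$ with $\rho<\ell-1$ can be enumerated in an $\mathcal F_\ell$-measurable way. On $\Omega$ these are all the vertices in $B(0,1)$, and there are at most $\ell^C$ of them. It suffices to treat one member of the enumeration.

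*Step 1: Places for a funnel.* For an integer $H$, let $u_H=(\lfloor\bar\gamma(H-r)\rfloor,H)$. Call $H$ *ready* if

- the windows of all vertices of the walk up to height $H-r$ lie in $\{h<H\}$, and
- $u_H$ is tame.

By Remark 1, readiness is decided by $\mathcal F_H$. If $H$ is ready, then $\mathcal F_H$ also determines $u_H$, and the walk passes through $B(u_H,2r)$ below height $H$.

On $\Omega$, every interval $[H_0,H_0+\ell)\subset[\ell^3,\ell^5]$ contains a ready level. Indeed, between the heights $H_0-2\ell$ and $H_0+\ell$ the walk meets at most $N$ cells. The points $\gamma(H-r)$ lie in different cells for different $H$. So, by Lemma 1, tameness fails for at most $\ell/3$ levels if $R$ is large.

A vertex in a cell $u$ can violate the first condition only if $CS_u\ge r$, and then for at most $CS_u$ levels. Vertices below $H_0-2\ell$ cannot affect our interval. By Lemma 2, at most $\ell/3$ further levels are lost if $R$ is large. A ready level remains.

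*Step 2: Trials.* Divide the heights into blocks $[b\ell^3,(b+1)\ell^3)$, $b\ge1$. In block $b$, for $j=0,\dots,\ell-1$, make a trial at the first ready level $H$ in

$$[\,b\ell^3+4j\ell,\ b\ell^3+(4j+1)\ell\,),$$

if there is one. The trial succeeds if the translates of $\mathcal A$ and $\mathcal G_\ell$ by $u_H$ both occur.

The outcome is decided below height $H+2\ell$, hence before the next trial. By (8) and Lemma 5, the conditional probability of success is at least $q_1q_2$. So the probability that $\Omega$ holds and a given block has no success is at most $(1-q_1q_2)^\ell$.

After a success, the walk passes through the point $w$ of that funnel.

*Step 3: Independent increments.* Let $H$ be the level of the first success in block $b$. Keep only the sites with heights in $[H+2,\,H+\ell^3-4\ell^2)$. In this environment, follow the edge through $w$ upwards and run the variant up to height $H+\ell^3-5\ell^2$.

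Let $Y_b\in\mathbb R\times\mathbb R^{d-1}$ consist of the number of vertices visited and the horizontal displacement. Replace $Y_b$ by zero if it is undefined, or if its norm exceeds the bound $C\ell^3$ given by Lemma 3.

This $Y_b$ is a fixed function of the environment above height $H+2$, seen from $u_H$. Let $\nu$ be the law of that function conditional on $\mathcal G_\ell$. If the block has no success, let $Y_b$ be an independent sample from $\nu$.

For fixed $H$, the event "all earlier trials of the block fail, a trial is made at $H$, and $\mathcal A$ occurs" belongs to $\mathcal F_{H+2}$. On it, the translated environment above $H+2$ is an independent Poisson process. Summing over $H$ shows that $Y_b$ has conditional law $\nu$, given everything before block $b$. Also, $Y_b$ uses no site above that block. The $Y_b$ are therefore independent and identically distributed.

On $\Omega$, and after a success, $Y_b$ describes a piece of the true walk. Up to height $H+\ell$, the event $\mathcal G_\ell$ keeps the balls on all ascending curves from $w$ above $H+2$. At greater heights the relevant balls have radius at most $\sqrt\ell$. Hence no window contains a discarded site.

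*Step 4: Averaging.* Put $J=\lfloor L/\ell^3\rfloor-1$. In each of the first $J$ blocks, the pieces not described by $Y_b$ rise by $O(\ell^2)$. The two end pieces rise by $O(\ell^3)$. Outside a negligible event, Lemma 3 gives

$$\big(V(L),\bar\gamma(L)\big)=\sum_{b=1}^JY_b+O(L/\ell).$$

By Hoeffding's inequality, the sum differs from its mean by at most $\ell^3J^{3/4}$, except with probability negligible in $\ell$. With $\mu_\ell=E[Y_1]/\ell^3$ we obtain

$$\frac1L\big(V(L),\bar\gamma(L)\big)=\mu_\ell+O(\ell^{-1/4}). \tag{9}$$

For $L=\ell^5$, equation (9) applies with both $\ell$ and $2\ell$. Since $B(0,1)$ contains a vertex with positive probability, it follows that $\|\mu_\ell-\mu_{2\ell}\|=O(\ell^{-1/4})$. Thus $\mu_\ell$ converges to some $(c,\bar\mu)$.

Lemma 3 gives $1/C_1\le c\le C_1$. The reflection $\bar x\mapsto-\bar x$ preserves the law of the walks, so $\bar\mu=0$. The intervals $[\ell^4,\ell^5]$ cover all large $L$, which completes the proof. ∎

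**Remark 2.** Apply Proposition 1 at two heights slightly below and above $L/c$, and apply Lemma 3 between them. Except with probability negligible in $L$, the first $L$ steps of every walk from $B(0,1)$ then meet at most $CL$ cells, and their total displacement is within $\varepsilon L$ of $(0,L/c)$. The same holds for any fixed bounded set of starting positions.

### 3.2 Return to the Linear Program

We treat two cases together: a local variant in Model A, conditional on $v$, and a metric-free local variant in Model B.

We first take a Poisson number of constraints with mean $m$, ordered by independent uniform labels. Conditioning on exactly $m$ constraints multiplies probabilities by at most $C\sqrt m$. This does not affect negligible events.

**Cells and scales.** We place positions on the sphere of radius $\lambda$. Its cells are the Voronoi regions of a maximal $1$-separated set.

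Let $b(\omega)\in\partial K$ have direction $\omega$, and let $x(\omega)$ be the outer normal there, normalized by $b(\omega)^Tx(\omega)=1$. For $a=r'b(\omega')$, put $y=\lambda\sqrt{2(1-r')}$. Define the distance from $\omega$ to $a$ as $\lambda\sqrt{2(1-a^Tx(\omega))}$. Positive curvature gives

$$\lambda\sqrt{2(1-a^Tx(\omega))}\ \asymp\ y+\lambda\,\angle(\omega,\omega'). \tag{10}$$

Let $\rho(\omega)$ be the least distance to a constraint. If $\rho(\omega)<\sqrt2\lambda$, the ray through $x(\omega)$ leaves $X$ through a nearest constraint.

For $1\le t\le\lambda$, the expected number of constraints within distance $t$ is of order $m(t/\lambda)^{d+2z+2}=t^D$. So the definition of $S_u$, its three consequences, and Lemmas 1 and 2 carry over, uniformly for $N\le C\lambda^d$.

Outside a negligible event, $\rho\le\sqrt\lambda$ everywhere, and $X$ is bounded. Since $v$ lies in the cone of the constraints active at the optimum, (10) then gives

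$$\angle(\omega(x_s),v)=O(\lambda^{-1/2}). \tag{11}$$

**The local limit.** Fix $\omega\ne\pm v$. Choose a linear map $T$ such that $Tb(\omega)=e_n$ and $TK$ osculates the unit ball at $e_n$. After a rotation about $e_n$, we may assume

$$Tv=\alpha e_d+\alpha'e_n,\qquad\alpha>0.$$

The norms of $T$ and $T^{-1}$ are uniformly bounded, and $\alpha\asymp\sin\angle(\omega,v)$. In Model A, the map $T$ is orthogonal. In either case, the corresponding change of variables does not affect the variant.

Write the new variables as $(\xi/\lambda,\,1+\zeta/\lambda^2)$. A nearby constraint vector becomes

$$\Big(1-\frac{y^2}{2\lambda^2}\Big)\Big(\frac p\lambda,\ 1-\frac{\|p\|^2}{2\lambda^2}+o(\lambda^{-2})\Big).$$

After multiplication by $\lambda^2$, its inequality converges coefficientwise to

$$\zeta+p^T\xi\le\tfrac12(\|p\|^2+y^2).$$

Up to an increasing affine transformation, the objective is $\xi_d+\alpha'\zeta/(\alpha\lambda)$. It converges to $\xi_d$ whenever $\lambda\sin\angle(\omega,v)\to\infty$.

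The intensity of the points $(p,y)$ converges to (4), with a factor $\kappa(\omega)$ in place of $\kappa$. This factor is continuous and positive. In Model A it is constant, and this constant is our choice of $\kappa$. Replacing $\kappa$ by $\kappa(\omega)$ shrinks the limit model by the factor $(\kappa(\omega)/\kappa)^{1/D}$.

On bounded sets, we can couple the processes so that the sites converge and their labels and random numbers agree. Any finite piece of a walk in the limit model is determined by finitely many strict inequalities, by Remark 1. Reduced costs and gains converge after multiplication by common positive factors. In Model A the slopes do so as well, since $\lambda$ times the length of an edge is $\sqrt{\|\Delta\xi\|^2+(\Delta\zeta)^2/\lambda^2}$. By (10), distant constraints do not interfere. So the finite piece is eventually reproduced exactly in (1).

Finally, increasing $\xi_d$ by $t$ moves the position towards $v$ by the angle

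$$\frac{t\,\sin\angle(\omega,v)}{\lambda\,\alpha\,\|b(\omega)\|}+o(1/\lambda).$$

We therefore define

$$\psi(\omega)=\Big(\frac{\kappa(\omega)}{\kappa}\Big)^{1/D}\,\frac{\alpha\,\|b(\omega)\|}{\sin\angle(\omega,v)}. \tag{12}$$

The map $T$ is unique up to an orthogonal map, so $\psi$ is well defined. It is continuous off $\pm v$ and lies between two positive constants. In Model A, $\psi=1$.

**Regular cells.** Fix a small $\varepsilon>0$ and a large integer $L$. Call a cell *polar* if it is within distance $\log\lambda$ of $\pm\lambda v$. Call any other cell $u$ *regular* if $\rho\le L$ on $B(u,L^3)$ and, from every vertex with position in $u$,

1. the variant makes at least $L$ further steps;
2. these $L$ steps meet at most $C_2L$ cells;
3. their displacement is within $\varepsilon L$ of the tangent vector of length $L/(c\psi(u))$ that points towards $\lambda v$.

Here $C_2$ is a constant independent of $\varepsilon$ and $L$. Regularity depends only on constraints within distance $CL^3$.

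By Remark 2 and the local limit, there is a function $\beta(L)$, negligible in $L$, such that each nonpolar cell is irregular with probability at most $\beta(L)$ once $\lambda\ge\lambda_0(L)$. Uniformity in the cell follows by passing to subsequences along which $\omega$ and $T$ converge.

**Dissection of the path.** Start at any vertex. From a vertex in a regular cell, take the next $L$ steps as one *run*. From any other vertex, take a *single step*. Let $J$ be the number of runs. Let $N$ be the number of cells met by the path, or $\lceil\lambda\rceil$ if that is larger.

Consider the number of single steps, the sum of their diameters, and the number of cells they meet. For a fixed $k$, each is at most $\sum S_u^k$, summed over the polar and irregular cells of the path.

Choose $t_1$ as in Lemma 2. The cells with $S_u>t_1$ contribute at most $\varepsilon N$. By Lemma 1, the others contribute at most

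$$Ct_1^k\Big(L^{3d}\big(\beta(L)^{1/(d+1)}N+\sqrt N\big)+\log^d\lambda\Big).$$

This is at most $\varepsilon N$ if first $L$ and then $\lambda$ is large. There are only polynomially many starting cells and values of $N$. So, outside a negligible event, the bound $2\varepsilon N$ holds for all starting vertices simultaneously.

Put $\theta=\angle(\omega(x_0),v)$. A run from the cell $u_j$ decreases $\lambda\angle(\omega,v)$ by

$$\Delta_j=\frac{L}{c\,\psi(u_j)}+O(\varepsilon L). \tag{13}$$

Consequently,

$$JL\le C(\lambda+\varepsilon N),\qquad N\le\lambda+1+C_2JL+2\varepsilon N.$$

For small $\varepsilon$, both $N$ and $JL$ are therefore $O(\lambda)$. Together with (11) and (13), this gives

$$\sum_j\Delta_j=\lambda\theta+O(\varepsilon\lambda),\qquad\quad s=c\sum_j\psi(u_j)\Delta_j+O(\varepsilon\lambda). \tag{14}$$

The implied constants do not depend on $\varepsilon$ or $L$.

The displacement of a run has length $\Delta_j+O(\varepsilon L)$. Hence the lengths of all displacements add up to at most $\lambda\theta+O(\varepsilon\lambda)$. Every vertex $x_i$ of the path thus satisfies

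$$\angle(\omega(x_0),\omega(x_i))+\angle(\omega(x_i),v)\le\theta+O(\varepsilon). \tag{15}$$

In Model A, equation (14) reads $s=c\lambda\theta+O(\varepsilon\lambda)$. The exceptional event contributes $o(1)$ to the expectation, because $s\le\binom mn$. If $x_0$ is independent of $v$, then $E[\theta]=\pi/2$. We have proved the main theorem.

**Theorem 1.** *Fix $n\ge3$, $z\ge-1$ and a local variant. There is a constant $c^{var}=c^{var}(n,z)\in(0,\infty)$ with the following property. In Model A, for every $\varepsilon>0$ and except with probability negligible in $m$, the paths from all starting vertices $x_0$ satisfy*

$$\Big|\,s^{var}-c^{var}\,\angle(x_0,v)\,m^{\frac1{n+1+2z}}\Big|\le\varepsilon\,m^{\frac1{n+1+2z}}.$$

*For every Phase I that selects $x_0$ independently of $v$,*

$$\lim_{m\to\infty}\ m^{-\frac1{n+1+2z}}\,E_{m,n}[s^{var}]=\frac\pi2\,c^{var}.$$

In Model B, suppose that $\theta\le\pi-\theta_0$ for a fixed $\theta_0>0$. The shortest arc $\Gamma$ from $\omega(x_0)$ to $v$ is then unique. By (15) and compactness, all positions on the path approach $\Gamma$ uniformly as $\varepsilon\to0$.

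Let $\Psi(t)$ be the integral of $\psi$ from $v$ to angular distance $t$, along the half great circle containing $\Gamma$. It is a Lipschitz function. Outside a cap of small fixed radius $\theta_1$ about $v$, uniform continuity of $\psi$ shows that the $j$-th run decreases $\lambda\Psi(\angle(\omega,v))$ by $(1+o(1))\psi(u_j)\Delta_j$ as $\varepsilon\to0$. The single steps and the runs inside the cap contribute $O((\varepsilon+\theta_1)\lambda)$. Inserting this into (14), and letting $\varepsilon$ and then $\theta_1$ tend to zero, yields our second result.

**Theorem 2.** *Fix $n\ge3$, $z\ge-1$, a distribution and an objective in Model B, and a metric-free local variant. Let $c^{var}$ be the constant of Theorem 1, and let $\psi$ be given by (12). For all $\varepsilon,\theta_0>0$, the following holds except with probability negligible in $m$.*

*From every starting vertex with $\angle(\omega(x_0),v)\le\pi-\theta_0$, the positions along the Simplex-Path stay within angle $\varepsilon$ of the arc $\Gamma$ from $\omega(x_0)$ to $v$, and*

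$$\Big|\,s^{var}-c^{var}\,m^{\frac1{n+1+2z}}\int_\Gamma\psi\,\Big|\le\varepsilon\,m^{\frac1{n+1+2z}}.$$

### 3.3 Concluding Remarks

Theorem 1 shows that the exponent approached by the lower bounds of [8] is exact for each of the five classical variants. It also shows that all Phase I procedures that ignore $v$ lead to the same leading term in Phase II. Ratios of average step numbers, of the kind measured in [7], therefore converge in Model A as $m\to\infty$.

Theorem 2 bears on the question of how representative rotation symmetry and the Shadow-Vertex-Algorithm are. The arc $\Gamma$ consists of the objectives that the parametric rule traverses from $\omega(x_0)$ to $v$. Dantzig's Rule, Greatest Improvement, Random Choice and Bland's Rule all follow this route in the limit.

Start two of these four variants at a common vertex whose position stays away from $\pm v$. Then, in probability,

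$$\frac{s^{var_1}}{s^{var_2}}\ \longrightarrow\ \frac{c^{var_1}(n,z)}{c^{var_2}(n,z)}.$$

This limit does not depend on $K$, on the density on $\partial K$, or on the objective. We do not claim the same for Steepest Ascent, since the maps $T$ change slopes.

All these results are for fixed $n$. We have not evaluated the constants, decided their order, or shown that they grow polynomially with $n$. Variants with memory are also not covered, because the funnel does not erase the internal state of a rule.

## References

[1] I. Adler and N. Megiddo. A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. *Journal of the ACM*, 32:871–895, 1985.

[2] E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197, 2025.

[3] G. Bonnet, D. Dadush, U. Grupel, S. Huiberts and G. Livshyts. Asymptotic bounds on the combinatorial diameter of random polytopes. arXiv:2112.13027, 2021.

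[4] C. Bordenave. Navigation on a Poisson point process. *Annals of Applied Probability*, 18:708–746, 2008.

[5] K. H. Borgwardt. *The Simplex Method: A Probabilistic Analysis*. Springer, 1987.

[6] K. H. Borgwardt. A sharp upper bound for the expected number of shadow vertices in LP-polyhedra under orthogonal projection on two-dimensional planes. *Mathematics of Operations Research*, 24, 1999.

[7] K. H. Borgwardt, R. Damm, R. Donig and G. Joas. Empirical studies on the average efficiency of simplex variants under rotation symmetry. *ORSA Journal on Computing*, 5:249–260, 1993.

[8] K. H. Borgwardt and P. Huhn. A lower bound on the average number of pivot-steps for solving linear programs – valid for all variants of the simplex-algorithm. *Mathematical Methods of Operations Research*, 49:175–210, 1999.

[9] P. Calka, T. Schreiber and J. E. Yukich. Brownian limits, local limits and variance asymptotics for convex hulls in the ball. *Annals of Probability*, 41:50–108, 2013.

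[10] J. T. Cox, A. Gandolfi, P. S. Griffin and H. Kesten. Greedy lattice animals I: upper bounds. *Annals of Applied Probability*, 3:1151–1169, 1993.

[11] O. Devillers and R. Hemsley. The worst visibility walk in a random Delaunay triangulation is $O(\sqrt n)$. *Journal of Computational Geometry*, 7:332–359, 2016.

[12] A. Gusakova, Z. Kabluchko and C. Thäle. The $\beta$-Delaunay tessellation: description of the model and geometry of typical cells. *Advances in Applied Probability*, 54:1252–1290, 2022.

[13] V. Kaibel, R. Mechtel, M. Sharir and G. M. Ziegler. The simplex algorithm in dimension three. *SIAM Journal on Computing*, 34:475–497, 2005.

[14] K.-H. Küfer. On the variance of the number of pivot steps required by the simplex algorithm. *Zeitschrift für Operations Research*, 42:1–24, 1995.

[15] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

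[16] A.-S. Sznitman and M. Zerner. A law of large numbers for random walks in random environment. *Annals of Probability*, 27:1851–1869, 1999.
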